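# CONJUGATE ENDPOINTS AND THE HAMILTON-JACOBI INEQUALITY IN THE CALCULUS OF VARIATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Clarke and Zeidan [**6**] derived the classical sufficiency theorems from a quadratic solution of the Hamilton-Jacobi inequality, which exists under the strengthened Jacobi condition. We determine how far their method reaches when that condition fails, for smooth Lagrangians and minima satisfying the strengthened Legendre condition. We find all possible values of the best Hölder exponent for the gradient of a solution. At a simple conjugate point we also find a third-order obstruction to replacing the inequality by an equation, that is, by a field of extremals.

1.1 *The problem.* Let $L:[a,b]\times\mathbf R^n\times\mathbf R^n\to\mathbf R$ be of class $C^\infty$. An *arc* is a Lipschitz map $y:[a,b]\to\mathbf R^n$, and it is *feasible* if $y(a)=x_a$ and $y(b)=x_b$. We minimize

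$$J(y):=\int_a^b L(t,y(t),\dot y(t))\,dt$$

over the feasible arcs. Throughout, $x$ is a feasible $C^1$ arc satisfying the Euler equation and

(L)′ $\quad L_{vv}(t,x(t),\dot x(t))>0$ on $[a,b]$.

Its momentum is $p(t):=L_v(t,x(t),\dot x(t))$.

As in [**6**], the tube $T(x;\epsilon)$ is the set of $(t,y)$ with $a\le t\le b$ and $|y-x(t)|<\epsilon$. The restricted tube $RT(x;\epsilon)$ is the set of $(t,y,v)$ for which also $|v-\dot x(t)|<\epsilon$. A *weak local minimum* is a minimum among the feasible arcs in some restricted tube.

For a weak local minimum, no point of $(a,b)$ is conjugate to $a$. The strengthened Jacobi condition (J)′ requires that $b$ not be conjugate to $a$ either. We call $b$ a *simple* conjugate point if the Jacobi fields vanishing at $a$ and $b$ form a line.

1.2 *Verification functions and fields.* A *verification function* for $x$ is a $C^1$ function $W$ on a tube $T(x;\epsilon)$ such that

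$$W_t(t,y)+\langle W_y(t,y),v\rangle\le L(t,y,v)\quad\text{on }RT(x;\epsilon),\tag{1.1}$$

with equality at the points $(t,x(t),\dot x(t))$. Up to adding a function of $t$ to $W$, this is the inequality of [**6**]. Integrating it shows that $x$ is a weak local minimum. Under the strengthened Weierstrass condition, the last step of [**6**, Section 3] extends (1.1) to all $v$ on a smaller tube, so our results then apply to strong minima as well.

We say that $W$ is of class $C^{1,\alpha}$ if $(W_t,W_y)$ is Hölder continuous of exponent $\alpha$ on the whole tube, including $t=a$ and $t=b$. We set

$$\alpha(x):=\sup\{\alpha\in(0,1]:\ x\text{ has a verification function of class }C^{1,\alpha}\},$$

with $\alpha(x)=0$ if the set is empty.

Let $H$ be the Legendre transform of $L$ with respect to $v$ near $\dot x(t)$. We say that $x$ *lies in a field* if on some tube there is a $C^1$ solution of

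$$W_t+H(t,y,W_y)=0,\qquad W_y(t,x(t))=p(t).\tag{1.2}$$

Such a $W$ is a verification function. The slope $H_p(t,y,W_y)$ of the field is only required to be continuous.

1.3 *The results.*

THEOREM 1. *Let $L$ be $C^\infty$ and let $x$ be a weak local minimum satisfying* (L)′.

(a) *If* (J)′ *holds, then $\alpha(x)=1$. Otherwise $\alpha(x)$ is either $1/3$ or a rational number in $[0,1/5]$. The supremum defining $\alpha(x)$ is attained whenever it is positive.*

(b) *Each of these values occurs, for a suitable $n$, with $L_{vv}>0$ everywhere and with $x$ the unique global minimum. Each positive value occurs for a polynomial $L$.*

Thus a verification function with exponent greater than $1/3$ exists only when the quadratic one of [**6**] does. There is a second gap between $1/3$ and $1/5$, and there is no third.

For the next theorem, consider the extremal that leaves $(a,x_a)$ with momentum $p(a)+\xi$, and let $E_a(\xi)$ be its position at time $b$. Likewise, let $E_b(\xi)$ be the position at time $a$ of the extremal that reaches $(b,x_b)$ with momentum $p(b)+\xi$. If $b$ is a simple conjugate point, the kernels of $E_a'(0)$ and $E_b'(0)$ are lines, spanned by $\xi_a$ and $\xi_b$ say. Define

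$$\nu:=\langle\zeta,\,E_b''(0)[\xi_b,\xi_b]\rangle,\quad\text{where}\quad E_a'(0)\zeta=E_a''(0)[\xi_a,\xi_a].\tag{1.3}$$

We shall see that at a weak local minimum $\zeta$ exists and the sign of $\nu$ is independent of the choices made. Only derivatives of $L$ of order at most three along $x$ are involved.

THEOREM 2. *Under the hypotheses of Theorem 1, let $b$ be a simple conjugate point.*

(a) *If $\nu>0$, then $x$ lies in no field.*

(b) *If $\alpha(x)>0$, and if $\nu<0$ or $n=1$, then $x$ lies in a field for which $W$ is of class $C^{1,\alpha(x)}$.*

As an illustration, take $[a,b]=[0,\pi]$, $n=2$, $x_a=x_b=0$ and

$$L=\tfrac12\left(v_1^2+v_2^2-y_1^2+(y_2-\omega(t)y_1^2)^2\right).\tag{1.4}$$

For both $\omega=1$ and $\omega=\cos t$, the arc $x=0$ is the unique global minimum and $\alpha(x)=1/3$. It lies in a field when $\omega=\cos t$, and in none when $\omega=1$. So the inequality of [**6**] certifies minima that no field can certify, even for an autonomous polynomial Lagrangian.

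Both proofs use the following criterion.

PROPOSITION 3. *Let $q\ge2$ and $\alpha=1/(q-1)$. An extremal $x$ satisfying* (L)′ *has a verification function of class $C^{1,\alpha}$ if and only if, for some $c>0$ and all feasible $y$ in some restricted tube,*

(G$_q$) $\quad J(y)-J(x)\ge c\max_t|y(t)-x(t)|^q.$

1.4 *Earlier work.* Whether an extremal with conjugate endpoints is a minimum is a classical question, studied for $n=1$ by Kneser and Osgood (see [**4**][**13**]). We ask instead which certificates such a minimum has.

Clarke and Vinter [**5**] obtain Lipschitz verification functions in great generality. Better regularity is known where there are no endpoints. Bernard [**2**] constructs $C^{1,1}$ critical subsolutions on compact manifolds, and Fathi [**7**] shows that $C^1$ solutions on open sets are locally $C^{1,1}$. For minimizers with boundary, Ríos-Zertuche [**15**] obtains a Lipschitz certificate whose differential is Lipschitz along the minimizer away from the boundary, and he leaves the regularity at the boundary open. Theorem 1 gives the sharp Hölder regularity up to the boundary in the case of a single regular arc. We know of no earlier form of Theorem 2 for $n\ge2$.

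Several of the tools are borrowed. Proposition 3 is a nonconvex analogue of the duality between growth and smoothness in convex analysis [**1**]. The rationality of Łojasiewicz exponents is well known, and their possible values are studied by Płoski [**14**] and Gwoździewicz [**9**]. Proposition 7 starts from a perturbation of Moreau's decomposition along polar cones [**12**]. The exchange of arcs in Section 4 is the familiar crossing argument (see [**11**]).

**2. Verification functions and growth.** Replace $L$ by

$$L(t,x(t)+y,\dot x(t)+v)-L(t,x(t),\dot x(t))-\langle\dot p(t),y\rangle-\langle p(t),v\rangle .$$

A function $\widetilde W$ for the new problem corresponds to

$$\widetilde W(t,y-x(t))+\langle p(t),y-x(t)\rangle+\int_a^tL(\tau,x,\dot x)\,d\tau$$

for the old one, and none of our statements is affected. So we assume from now on that $x=0$ and that $L$, $L_y$, $L_v$ vanish at $(t,0,0)$.

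An arc is *small* if it lies in a sufficiently thin restricted tube. We write $\|\cdot\|$ for the $H^1$ norm, and $c$, $C$ for positive constants that may change from line to line. Let $B:=J''(0)$ be the second variation. As $y$ and $\dot y$ tend uniformly to zero,

$$J''(y)[k,l]=B(k,l)+o(1)\|k\|\,\|l\|.\tag{2.1}$$

We use the following classical facts about a weak local minimum satisfying (L)′ (see [**10**]). The form $B$ is nonnegative on $H_0^1$, and its null space $N$ consists of the Jacobi fields vanishing at $a$ and $b$. It is coercive on every closed subspace of $H^1_0$ that meets $N$ only in $0$. No nonzero Jacobi field vanishes at both ends of a proper subinterval.

We first record the method of characteristics in a form that allows the projection to degenerate.

PROPOSITION 4. *Let $I\subset[a,b]$ be a compact interval. Let $(Y,P)(t,s)$, for $t\in I$ and $s\in\mathbf R^n$ with $|s|\le\rho$, be a Lipschitz family of solutions of Hamilton's equations, equal to zero for $s=0$. Suppose that $\langle P,d_sY\rangle=dZ_0$ at some time $t_0$, with $Z_0$ Lipschitz, and that*

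$$|Y(t,s)-Y(t,s')|\ge c|s-s'|^{1/\alpha}\quad\text{for all }t\in I.$$

*Then the formula*

$$u(t,Y(t,s))=Z(t,s):=Z_0(s)+\int_{t_0}^tL(\tau,Y,\dot Y)\,d\tau$$

*defines a $C^{1,\alpha}$ solution of* (1.2) *on a set $I\times\{|y|<\epsilon\}$.*

*Proof.* The map $F(t,s):=(t,Y(t,s))$ is injective. By invariance of domain, its image contains $I\times\{|y|<c\rho^{1/\alpha}\}$. If $Y(t,s)=y$ and $Y(t',s')=y'$, then

$$c|s-s'|^{1/\alpha}\le|y-y'|+C|t-t'|.$$

Hence $F^{-1}$ is Hölder continuous of exponent $\alpha$, and so is the form $\Omega:=\langle P,dy\rangle-H\,dt$ on the image.

The first variation formula gives $dZ=F^*\Omega$ almost everywhere. Since $F$ is a homeomorphism, its local degree is constantly $1$ or constantly $-1$. Let $\beta$ be a smooth $n$-form with compact support in the interior of the image. The change of variables formula for Lipschitz maps gives

$$\pm\int(\Omega\wedge\beta+u\,d\beta)=\int(dZ\wedge F^*\beta+Z\,F^*d\beta)=0,$$

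where the last equality follows from Stokes' theorem after mollifying $F$ and $Z$. So $du=\Omega$ in the sense of distributions. Since $\Omega$ is Hölder continuous, the result follows. ∎

*Proof of Proposition 3. Necessity.* Let $W$ be a verification function of class $C^{1,\alpha}$. Then $x$ is a weak local minimum. By (1.1), $W_y(t,0)=0$ and $W(t,0)$ is constant. Integration therefore gives

$$J(z)\ge-C|z(b)|^{1+\alpha}\tag{2.2}$$

for every small arc $z$ with $z(a)=0$.

Let $y\ne0$ be small and feasible, and put $\rho=\|y\|$. Write $y=h+y'$ with $h\in N$ and $y'\perp N$. Fix a small $\delta\in(0,1/2)$. If $\|y'\|\ge\delta\rho$, then (2.1) gives $J(y)\ge c\delta^2\rho^2$, which suffices.

Otherwise $\|h\|\ge\rho/2$. Let $k$ be the affine arc with $k(a)=0$ whose value at $b$ is the unit vector opposite to $L_{vv}(b,0,0)\dot h(b)$. The map $h\mapsto\dot h(b)$ is injective on $N$, so integration by parts gives

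$$B(h,k)=-|L_{vv}(b,0,0)\dot h(b)|\le-c_0\|h\|,$$

with $c_0$ independent of $y$ and $\delta$. If $\delta$ was chosen small enough, (2.1) and (2.2) yield, for $0<\lambda\le\rho$,

$$-C\lambda^{1+\alpha}\le J(y+\lambda k)\le J(y)-\tfrac14c_0\lambda\rho+C\lambda^2 .$$

Take $\lambda=(\eta\rho)^{1/\alpha}$ with $\eta$ a small constant. Then $J(y)\ge c\rho^{1+1/\alpha}=c\rho^q$, which implies (G$_q$).

*Sufficiency.* Assume (G$_q$), and fix $a<t_1<t_2<b$. For small $\eta>0$ put $S(\xi):=\eta|\xi|^{q-2}\xi$. On the unit ball, the increments of $S$ satisfy

$$|\Delta S|\le C\eta|\Delta\xi|,\qquad\langle\Delta S,\Delta\xi\rangle\ge c\eta|\Delta\xi|^q .$$

Let $(Y,P)(t,\xi)$ solve Hamilton's equations with value $(S(\xi),\xi)$ at time $a$. We claim that for $\xi$ in a small ball,

$$|\Delta Y(t)|\ge c\big(|\Delta S|+(t-a)|\Delta\xi|\big),\qquad a\le t\le t_2,\tag{2.3}$$

where the ball and $c$ are independent of $\eta$.

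Put $\tau=t-a$ and $H_0=H_{pp}(a,0,0)>0$. As $\tau$ and the radius of the ball tend to zero, the variational equations give

$$\Delta Y=(I+o(1))\Delta S+\tau(H_0+o(1))\Delta\xi .$$

Expand the square of $\Delta S+\tau H_0\Delta\xi$ in the inner product defined by $H_0^{-1}$. The cross term is $2\tau\langle\Delta S,\Delta\xi\rangle\ge0$, so (2.3) holds for $\tau$ up to some $\tau_0>0$.

For $a+\tau_0\le t\le t_2$, the derivative of the position with respect to the initial momentum is invertible along $x$, because $t$ is not conjugate to $a$. After shrinking the ball we get $|\Delta Y|\ge c|\Delta\xi|-C|\Delta S|$. This proves (2.3) for small $\eta$.

Since $|\Delta S|\ge c\eta|\Delta\xi|^{q-1}$, Proposition 4 applies with $Z_0=\eta(1-1/q)|\xi|^q$. It gives a $C^{1,\alpha}$ solution $u$ of (1.2) for $a\le t\le t_2$. In the same way, the data $(-S(\xi),\xi)$ and $-Z_0$ at time $b$ give a $C^{1,\alpha}$ solution $w$ for $t_1\le t\le b$.

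We next show that $u\ge w$ for $t\in[t_1,t_2]$ and $y$ near $0$. Let $\gamma$ follow the first family from time $a$ to the point $(t,y)$, and the second family from there to time $b$. Since $Z_0\ge0$, we have $u(t,y)-w(t,y)\ge J(\gamma)$.

By (2.3), both parameters $\xi$ are $O(|y|)$, and hence so are $\gamma$ and $\dot\gamma$. The affine arc $k$ with the same endpoints as $\gamma$ satisfies

$$|k|+|\dot k|\le C\eta|y|^{q-1}\le|y|/2.$$

All constants here are independent of $\eta$. The arc $\gamma-k$ is feasible, so

$$J(\gamma)\ge J(\gamma-k)-C|y|\,\|k\|\ge c(|y|/2)^q-C\eta|y|^q\ge0$$

once $\eta$ is small enough.

Finally, let $\chi(t)$ be smooth and nondecreasing, equal to $0$ for $t\le t_1$ and to $1$ for $t\ge t_2$. Put $W:=(1-\chi)u+\chi w$. On a restricted tube,

$$W_t+\langle W_y,v\rangle\le L+\dot\chi\,(w-u)\le L,$$

with equality along $x$. ∎

**3. An associated function of $n$ variables.** In this section $x=0$ is a weak local minimum. Put $m=(a+b)/2$. For $z$ and $s$ near $0$, let $A_-(z,s)$ be the action of the small extremal from $(a,z)$ to $(m,s)$. Let $A_+(z,s)$ be the action of the small extremal from $(m,s)$ to $(b,z)$.

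These extremals exist and depend smoothly on $(z,s)$, since $m$ is conjugate to neither endpoint. By (2.1) and the coercivity of $B$ on each half of the interval, they minimize among small arcs with the same endpoints. Define

$$g(s):=A_-(0,s)+A_+(0,s)=J(\gamma_s),$$

where $\gamma_s$ is the feasible broken extremal through $(m,s)$. The function $g$ is smooth and nonnegative, with $g(0)=0$.

Let $G$ be the Hessian of $g$ at $0$. Then $G(s,s)$ is the second variation on the broken Jacobi field with values $0,s,0$ at $a,m,b$. So $h\mapsto h(m)$ is an isomorphism of $N$ onto $\ker G$.

For a small feasible arc $y$ with $y(m)=s$, coercivity gives $J(y)\ge g(s)+c\|y-\gamma_s\|^2$. Since $\|\gamma_s\|\le C|s|$, we obtain for $q\ge 2$

$$(\mathrm G_q)\iff g(s)\ge c|s|^q\ \text{ near }0\text{, for some }c>0.\tag{3.1}$$

The *order* of $g$ is the infimum of the $q\ge2$ for which the right side holds. It is $\infty$ if there are none.

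PROPOSITION 5. *Let $g\ge0$ be $C^\infty$ near $0$, with $g(0)=0$ and finite order $q$. Then $q$ is rational and the infimum is attained. If the Hessian at $0$ is nonsingular, then $q=2$. Otherwise $q=4$ or $q\ge6$.*

*Conversely, every rational $q\ge6$ is the order of a nonnegative polynomial, in some number of variables, that vanishes only at $0$.*

*Proof.* Since the order is finite, a Taylor polynomial $T$ of high enough degree satisfies $g/T\to1$ at $0$. The function $\rho\mapsto\min_{|s|=\rho}T(s)$ is semialgebraic and positive for small $\rho$. It is therefore asymptotic to a constant times a rational power of $\rho$ (see [**3**]). This proves the first assertion.

The nonsingular case is clear. In the singular case, the splitting lemma [**8**] provides smooth coordinates $(\sigma,r)$ in which

$$g=\tfrac12|\sigma|^2+g_1(r),\tag{3.2}$$

where $g_1=O(|r|^3)$ and the dimension of $r$ is the nullity of the Hessian. Since $g_1\ge0$, its cubic part vanishes. If its quartic part is positive definite, then $q=4$. If not, then $g_1(\lambda r_0)=O(|\lambda|^5)$ for some $r_0\ne0$. Nonnegativity improves this to $O(\lambda^6)$, and so $q\ge6$.

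For the converse, write $q=2(\ell+i/n)$ with integers $\ell\ge3$, $n\ge2$ and $0\le i<n$. Use variables $s_0,\dots,s_{n-1}$, abbreviate $s_n:=s_0^2$, and put

$$g(s):=\sum_{j=1}^{n-1}(s_j^2-s_{j-1}s_{j+1})^2+\sum_{j=1}^{n-1}(s_1s_j-s_0s_{j+1})^2+(s_0^{\ell-1}s_i)^2 .$$

On the curve $s_j=\lambda^{n+j}$, with $\lambda\downarrow0$, both sums vanish. There $g=\lambda^{nq}$ and $|s|\sim\lambda^n$, so the order is at least $q$.

Suppose that $g(s)=o(|s|^q)$ along a sequence of nonzero points tending to $0$. Then each expression being squared is $o(|s|^3)$. Starting from $s_n=o(|s|)$, descending induction in the first sum gives $s_j=o(|s|)$ for all $j\ge1$. Hence $|s_0|\sim|s|$.

Put $\tau_j=s_j/s_0$. The second sum gives $\tau_{j+1}=\tau_1\tau_j+o(s_0)$, so $\tau_j=\tau_1^j+o(s_0)$. Since $\tau_n=s_0$, we get $|\tau_1|\sim|s_0|^{1/n}$, and then $|\tau_i|\sim|s_0|^{i/n}$. The last term of $g$ is thus asymptotic to $|s|^q$, a contradiction. So the order is $q$.

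Finally, let $g(s)=0$. If $s_0\neq0$, the second sum gives $\tau_1^n=s_0$ and $\tau_i=\tau_1^i\ne0$, which makes the last term positive. So $s_0=0$, and then the first sum gives $s=0$. ∎

For the rest of this section, $b$ is a simple conjugate point. We use coordinates $s=(\sigma,r)\in\mathbf R^{n-1}\times\mathbf R$ as in (3.2), so that $g_1=O(r^4)$. If the order $q$ is finite, it is an even integer at least $4$, and we choose $r$ so that $g_1=r^q$.

For a tangent vector $X$, we write $\bar X$ and $X_r$ for its two components. Let $e_r$ be the unit vector of the $r$-axis, and let $h\in N$ be the Jacobi field for which $h(m)$ is the tangent vector $e_r$.

There are two other natural coordinate systems near $s=0$, namely

$$p_\pm(s):=-\nabla_zA_\pm(0,s).$$

Thus $p_-$ is the initial momentum of $\gamma_s$, and $-p_+$ is its final momentum. For a function $\psi$, let $D^2_\pm\psi$ denote its Hessian in the coordinates $p_\pm$, regarded as a quadratic form on tangent vectors. In terms of $(\sigma,r)$,

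$$D_\pm^2\psi[X,X]=D^2\psi[X,X]+\langle\nabla\psi,\Gamma_\pm(s)[X,X]\rangle.\tag{3.3}$$

Here $\Gamma_\pm(s)[X,X]$ is the acceleration of the curve through $s$ with velocity $X$ along which $p_\pm$ is affine. Put $\kappa_\pm:=\Gamma_\pm(0)[e_r,e_r]$.

PROPOSITION 6. *Let $\xi_a$ and $\xi_b$ be the momenta of $h$ at $a$ and $b$. Then the equation for $\zeta$ in* (1.3) *is solvable, and every solution gives $\nu=\langle\bar\kappa_-,\bar\kappa_+\rangle$.*

*Proof.* Consider three families of extremals on $[a,b]$. The family $y^-_\lambda$ leaves $(a,0)$ with momentum $\lambda\xi_a$. The family $y_\lambda^+$ reaches $(b,0)$ with momentum $\lambda\xi_b$. The family $y_\lambda^0$ agrees on $[a,m]$ with $\gamma_s$, where $s=(0,\lambda)$. The momentum of this $\gamma_s$ jumps at time $m$ by $-dg(s)=O(\lambda^3)$, so $y^0_\lambda(b)=O(\lambda^3)$.

All three families have derivative $h$ at $\lambda=0$. Their second derivatives therefore solve the same inhomogeneous Jacobi equation, and

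$$j_\pm:=\partial_\lambda^2(y_\lambda^\pm-y^0_\lambda)\big|_{\lambda=0}$$

are Jacobi fields. For two curves with the same velocity, the difference of the accelerations is a tangent vector independent of coordinates. Hence $j_\pm(m)=\kappa_\pm$. Moreover

$$j_-(a)=j_+(b)=0,\qquad j_-(b)=E_a''(0)[\xi_a,\xi_a],\qquad j_+(a)=E_b''(0)[\xi_b,\xi_b].$$

Let $\pi_\pm$ be the momenta of $j_\pm$. Then $\zeta=\pi_-(a)$ solves the equation in (1.3). The Wronskian $\langle\pi_-,j_+\rangle-\langle\pi_+,j_-\rangle$ is constant, and at $a$ it equals $\nu$. At $m$ we have $\pi_\pm=\mp D_s^2A_\pm(0,0)\kappa_\pm$, so there it equals $G(\kappa_-,\kappa_+)=\langle\bar\kappa_-,\bar\kappa_+\rangle$.

Any other solution $\zeta$ differs from this one by a multiple of $\xi_a$. But $\langle\xi_a,j_+(a)\rangle=0$, since the Wronskian of $h$ and $j_+$ vanishes at $b$. ∎

To construct a field, we shall write $g$ as a convex function of the initial momentum plus a convex function of the final momentum.

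PROPOSITION 7. *Let $g=\frac12|\sigma|^2+r^q$, and suppose that $\langle\bar\kappa_-,\bar\kappa_+\rangle<0$ or $n=1$. Then $g=\psi_-+\psi_+$ near $0$, where the $\psi_\pm$ are $C^{1,1}$, vanish with their gradients at $0$, and satisfy almost everywhere*

$$D^2_\pm\psi_\pm[X,X]\ge c\big(|\nabla\psi_\pm|+|s|^{q-2}\big)|X|^2.\tag{3.4}$$

*Proof.* Here $|s|^2=|\sigma|^2+r^2$. By (3.3), the function $\frac12|s|^q$ satisfies (3.4) near $0$ for both signs. This settles the case $n=1$. For $n\ge2$ we proceed in three steps.

*Step 1. Splitting the quadratic part.* Let $\theta(\sigma)\in[0,\pi]$ be the angle between $\sigma$ and $-\bar\kappa_+$. By hypothesis $\theta(-\bar\kappa_-)>\pi/2$. We can therefore choose

$$0<\theta_0<\theta_1<\theta(-\bar\kappa_-)\quad\text{with}\quad\mu:=\frac{\pi}{2(\theta_1-\theta_0)}<1 .$$

Note that $\theta_0<\pi/2<\theta_1<\pi$. Let $\Theta(\theta)$ equal $0$ on $[0,\theta_0]$, equal $\mu(\theta-\theta_0)$ on $[\theta_0,\theta_1]$, and equal $\pi/2$ on $[\theta_1,\pi]$. The functions

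$$\varphi_-:=\tfrac12|\sigma|^2\cos^2\Theta,\qquad\varphi_+:=\tfrac12|\sigma|^2\sin^2\Theta$$

are $C^{1,1}$, and their sum is $\frac12|\sigma|^2$.

Outside the region $\theta_0\le\theta\le\theta_1$, their Hessians are $0$ or $I$. Inside it (which requires $n\ge3$), let $\beta(\theta)$ stand for $\cos\Theta$ or $\sin\Theta$. Then $\beta+\beta''=(1-\mu^2)\beta>0$. On the plane spanned by $\sigma$ and $\bar\kappa_+$, the Hessian of $\frac12|\sigma|^2\beta^2$ in the polar frame is

$$\begin{pmatrix}\beta^2&\beta\beta'\\ \beta\beta'&\beta^2+\beta'^2+\beta\beta''\end{pmatrix},$$

with determinant $\beta^3(\beta+\beta'')>0$. On the orthogonal complement it is multiplication by

$$\frac{\beta}{\sin\theta}\,(\beta\sin\theta+\beta'\cos\theta).$$

The expression in parentheses is positive at $\theta_0$ and $\theta_1$ for both choices of $\beta$. Its derivative is $(\beta+\beta'')\cos\theta$, so it first increases and then decreases, and is positive throughout.

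It follows that both $\varphi_\pm$ are convex. Moreover, for each $\theta'\in(\theta_0,\theta_1)$,

$$D^2\varphi_-\ge cI\ \text{ where }\theta\le\theta',\qquad D^2\varphi_+\ge cI\ \text{ where }\theta\ge\theta'.\tag{3.5}$$

The function $\varphi_\pm$ vanishes on a cone that has $-\bar\kappa_\pm$ in its interior. By convexity, $\langle\nabla\varphi_\pm(\sigma),X\rangle\le0$ for all $\sigma$ and all $X$ in that cone. Hence, for some $c_1>0$,

$$\langle\nabla\varphi_\pm,\bar\kappa_\pm\rangle\ge c_1|\nabla\varphi_\pm|.\tag{3.6}$$

*Step 2. Bending the cones.* For a large constant $M$, put

$$\tilde\varphi_\pm(\sigma):=\varphi_\pm(\sigma+M|\sigma|^2\bar\kappa_\pm).$$

Let $\eta$ be the length of $\nabla\varphi_\pm$ at the displaced point. The gradient of $\tilde\varphi_\pm$ differs from that gradient by $O(M|\sigma|\eta)$. Convexity and (3.6) give $D^2\tilde\varphi_\pm\ge2Mc_1\eta I$ in the variables $\sigma$.

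By (3.3) and (3.6), on a neighbourhood of $0$ depending on $M$,

$$D^2_\pm\tilde\varphi_\pm[X,X]\ge\eta\Big((2Mc_1-C)|\bar X|^2-C|\bar X||X_r|+\tfrac12c_1X_r^2\Big),$$

with $C$ independent of $M$. Fix $M$ so that the form in parentheses is positive definite. Then the functions

$$\psi^0_\pm:=\tilde\varphi_\pm+\tfrac12|s|^q$$

satisfy (3.4).

*Step 3. Correcting the sum.* Let $\delta:=g-\psi^0_--\psi^0_+$. This function is $C^{1,1}$, with $\delta=O(|\sigma|^2)$ and $\nabla\delta=O(|\sigma|)$. Choose $\theta_0<\theta'<\theta''<\theta_1$. Let $\chi(\theta)$ be smooth with values in $[0,1]$, equal to $1$ for $\theta\le\theta'$ and to $0$ for $\theta\ge\theta''$. Put

$$\psi_-:=\psi^0_-+\chi\delta,\qquad\psi_+:=\psi^0_++(1-\chi)\delta .$$

The $j$th derivatives of $\chi$ in $\sigma$ are $O(|\sigma|^{-j})$, so these functions are $C^{1,1}$. Their sum is $g$.

It remains to check (3.4) for $\psi_-$ where $\theta\le\theta''$. The check for $\psi_+$ where $\theta\ge\theta'$ is the same with the signs exchanged. We have

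$$\psi_-=\Phi(\sigma)+\tfrac12r^q+(\tfrac12-\chi)(|s|^q-r^q),$$

where

$$\Phi:=(1-\chi)\tilde\varphi_-+\chi\,(\tfrac12|\sigma|^2-\tilde\varphi_+).$$

Each of $\tilde\varphi_-$ and $\frac12|\sigma|^2-\tilde\varphi_+$ differs from $\varphi_-$ by $O(|\sigma|^3)$, and its gradient differs from $\nabla\varphi_-$ by $O(|\sigma|^2)$. Its Hessian is, up to $O(|\sigma|)$, the Hessian of $\varphi_-$ at a point $\sigma+O(|\sigma|^2)$. Also $|\nabla\varphi_-|\ge c|\sigma|$ where $\theta\le\theta''$. In this region, (3.5) and (3.6) therefore give

$$D^2\Phi\ge cI,\qquad\langle\nabla\Phi,\bar\kappa_-\rangle\ge c|\sigma| .$$

The last term of $\psi_-$ has gradient $O(|\sigma||s|^2)$. Its second derivatives of types $\sigma\sigma$, $\sigma r$ and $rr$ are $O(|s|^2)$, $O(|\sigma||s|)$ and $O(|\sigma|^2)$ respectively. Substitution in (3.3) gives, near $0$,

$$D^2_-\psi_-[X,X]\ge c|\bar X|^2+c(|\sigma|+r^{q-2})X_r^2-C(|\sigma|+|r|^{q-1})|\bar X||X_r| .$$

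Since $(|\sigma|+|r|^{q-1})^2=o(|\sigma|+r^{q-2})$, the right side is at least $c(|\sigma|+r^{q-2})|X|^2$. Finally $|\nabla\psi_-|+|s|^{q-2}\le C(|\sigma|+r^{q-2})$, and (3.4) follows. ∎

**4. The proof of theorems 1 and 2.**

*Proof of Theorem 1.* By Proposition 3 and (3.1), $\alpha(x)=1/(q-1)$, where $q$ is the order of $g$. The Hessian $G$ is nonsingular exactly when (J)′ holds. Part (a) now follows from Proposition 5.

For (b), let $g$ be a nonnegative polynomial of order $q$ and degree $d$ that vanishes only at $0$. For $q=2$ or $4$ take $g=s^q$, and for rational $q\ge6$ use Proposition 5. On $[-1,1]$, with zero boundary values, put $h(t)=1-t^2$ and

$$L(t,y,v):=(3-t^2)|v|^2-6|y|^2+h(t)^d\,g\big(y/h(t)\big).$$

This is a polynomial. Let $Q(y)$ be the integral of its first two terms. The function $h$ is positive on $(-1,1)$, vanishes at $\pm1$, and satisfies $((3-t^2)h')'+6h=0$. So $Q\ge0$ on $H^1_0$, and $Q$ vanishes exactly on the arcs $hs$ with $s\in\mathbf R^n$.

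Now $J\ge Q$, and $J(hs)$ is a positive constant times $g(s)$. Hence $x=0$ is the unique global minimum, and (G$_{q'}$) fails for $q'<q$.

Write a small feasible arc as $y=hs+k$ with $k(0)=0$. Then $Q(y)=Q(k)\ge c\|k\|^2$, and so

$$J(y)\ge c\|k\|^2+c\int_{-1/2}^{1/2}|y|^q\,dt\ge c\,(\|k\|+|s|)^q.$$

Thus (G$_q$) holds, and $\alpha(x)=1/(q-1)$.

For the value $0$, take $n=1$ and replace the last term of $L$ by $\exp(-1/y^2)$. The minimum is still unique. But $J(hs)\le2\exp(-1/s^2)$, so no condition (G$_q$) holds. ∎

*Proof of Theorem 2.* We begin with a computation used in both parts. Let $f$ be a $C^1$ function of $s$ that vanishes with its differential at $0$. Put

$$\psi_\pm:=A_\pm(0,\cdot)\pm f,\quad\text{so that}\quad\psi_-+\psi_+=g.\tag{4.1}$$

Let $(Y,P)(t,s)$ be the Hamiltonian trajectory through $(s,df(s))$ at time $m$. For a fixed $s$ near $0$, put $z_-=Y(a,s)$ and $z_+=Y(b,s)$. By the first variation formula, $s$ is a critical point of both functions

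$$F_\pm:=A_\pm(z_\pm,\cdot)\pm f=\psi_\pm-\langle z_\pm,p_\pm\rangle+R_\pm.\tag{4.2}$$

By Taylor's formula in $z$, the function $R_\pm$ is smooth, and its derivatives of order at most two are $O(|z_\pm|^2)$. Hence the gradient of $\psi_\pm$ at $s$, in the coordinates $p_\pm$, is $z_\pm+O(|z_\pm|^2)$. In particular,

$$|z_\pm|\le C|\nabla\psi_\pm(s)|.\tag{4.3}$$

(a) Let $W$ be a $C^1$ solution of (1.2), and take $f=W(m,\cdot)-W(m,0)$. We must show that $\nu\le0$.

By Peano's theorem, the equation $\dot y=H_p(t,y,W_y(t,y))$ has a local solution through $(m,s)$. Equality holds in (1.1) along any such solution near $x$. It is therefore locally minimizing, and so it is an extremal with momentum $W_y$. Thus it coincides with $Y(\cdot,s)$, and for small $s$ it continues to all of $[a,b]$.

Integrating (1.1) along the extremals that define $A_\pm(z_\pm,\cdot)$ now shows that *both $F_\pm$ attain their minimum over a fixed neighbourhood of $0$ at the point $s$*. We draw two consequences.

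First, by (4.2), $\psi_\pm$ is touched from below at $s$ by a smooth function whose Hessian is $O(|z_\pm|)$. Also $z_\pm\to0$ as $s\to0$. So for each $\epsilon>0$, both functions $\psi_\pm+\frac\epsilon2|s|^2$ are convex in $(\sigma,r)$ on a small ball. If the ball is small enough, their sum has Hessian at most $G_\epsilon:=G+3\epsilon I$. Their difference then satisfies

$$-G_\epsilon\le D^2(\psi_--\psi_+)\le G_\epsilon$$

in the sense of distributions. Its gradient vanishes at $0$, so for every $X$,

$$|\langle\nabla(\psi_--\psi_+)(s),X\rangle|\le G_\epsilon(s,s)^{1/2}\,G_\epsilon(X,X)^{1/2}.\tag{4.4}$$

In particular, $\nabla\psi_\pm(s)$ and $z_\pm$ are $O(|s|)$.

Second, the smooth function

$$F_-+F_+=g-\langle z_-,p_-\rangle-\langle z_+,p_+\rangle+R_-+R_+$$

has a nonnegative second derivative in $r$ at $s$. Take $s=(\sigma,0)$, where $g_{rr}=0$. The function $\langle z_\pm,p_\pm\rangle$ is annihilated by $D^2_\pm$, and its gradient at $s$ is $\nabla\psi_\pm(s)+O(|s|^2)$. By (3.3), we obtain

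$$\langle\nabla\psi_-(s),\kappa_-\rangle+\langle\nabla\psi_+(s),\kappa_+\rangle\ge-C|\sigma|^2 .$$

Twice the left side equals

$$\langle\sigma,\bar\kappa_-+\bar\kappa_+\rangle+\langle\nabla(\psi_--\psi_+)(s),\kappa_--\kappa_+\rangle .$$

Take $\sigma=-\lambda(\bar\kappa_-+\bar\kappa_+)$ and apply (4.4). Divide by $\lambda$, let $\lambda\downarrow0$, and then let $\epsilon\downarrow0$. The result is

$$|\bar\kappa_-+\bar\kappa_+|^2\le|\bar\kappa_-+\bar\kappa_+|\,|\bar\kappa_--\bar\kappa_+|.$$

So $\langle\bar\kappa_-,\bar\kappa_+\rangle\le0$, and $\nu\le0$ by Proposition 6.

(b) The order $q$ is finite, and $\alpha(x)=1/(q-1)$. Take $\psi_\pm$ from Proposition 7, and define $f$ by (4.1). Then $f$ is $C^{1,1}$, so the family $(Y,P)$ is Lipschitz. We claim that for $s$ and $s'$ near $0$, the functions $F_\pm$ associated with $s$ satisfy

$$F_\pm(s')-F_\pm(s)\ge c|s'-s|^q.\tag{4.5}$$

Fix a sign, write $\psi=\psi_\pm$, and work in a ball in the coordinates $p_\pm$. Let $p$ and $p'$ correspond to $s$ and $s'$, and put

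$$\Lambda(p'):=\psi(p')-\psi(p)-\langle\nabla\psi(p),p'-p\rangle .$$

Since $s$ is a critical point, (4.2) and (4.3) give

$$F_\pm(s')-F_\pm(s)\ge\Lambda(p')-C|\nabla\psi(p)|^2|p'-p|^2.\tag{4.6}$$

The right side of (3.4) is continuous, so by mollification (3.4) may be integrated along every segment. With $p_\tau=p+\tau(p'-p)$, this yields

$$\Lambda(p')\ge c|p'-p|^2\int_0^1(1-\tau)\big(|\nabla\psi(p_\tau)|+|p_\tau|^{q-2}\big)\,d\tau\ge c|p'-p|^q .$$

If $|\nabla\psi(p_\tau)|\ge\frac12|\nabla\psi(p)|$ for all $\tau$, we also get $\Lambda(p')\ge c|\nabla\psi(p)||p'-p|^2$.

Otherwise $|\nabla\Lambda(p_\tau)|\ge\frac12|\nabla\psi(p)|$ for some $\tau$. The function $\Lambda$ is nonnegative and has a Lipschitz gradient, so $\Lambda\ge c|\nabla\Lambda|^2$ on a smaller ball. It is also convex with minimum at $p$. Hence

$$\Lambda(p')\ge\Lambda(p_\tau)\ge c|\nabla\psi(p)|^2.$$

In either case, the term subtracted in (4.6) is at most $\frac12\Lambda(p')$ when $p$ and $p'$ are near $0$. This proves (4.5).

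Now let $\gamma=Y(\cdot,s)$ and $\gamma'=Y(\cdot,s')$ on $[a,m]$, with initial points $z$ and $z'$. Add (4.5) to the inequality obtained by exchanging $s$ and $s'$. The terms in $f$ cancel, leaving

$$A_-(z,s')+A_-(z',s)-A_-(z,s)-A_-(z',s')\ge c|s-s'|^q.\tag{4.7}$$

Fix $t$ in the first half of $[a,m]$, and put $e=\gamma(t)-\gamma'(t)$. Let $k$ be affine on $[t,m]$, with $k(t)=e$ and $k(m)=0$. The arc equal to $\gamma$ before $t$ and to $\gamma'+k$ after $t$ joins $z$ to $s'$. The arc equal to $\gamma'$ before $t$ and to $\gamma-k$ after $t$ joins $z'$ to $s$.

The total action of these two arcs exceeds that of $\gamma$ and $\gamma'$ by at most

$$C\|k\|\,(\|\gamma-\gamma'\|+\|k\|)\le C|e|\,|s-s'| .$$

Since $A_-$ is a minimum over small arcs, the same bound holds for the left side of (4.7). For $t$ in the second half of $[a,m]$, we obtain it by placing the affine correction on $[a,t]$ instead. The interval $[m,b]$ is treated in the same way using $A_+$. Therefore

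$$|Y(t,s)-Y(t,s')|\ge c|s-s'|^{q-1}\quad\text{for all }t\in[a,b].$$

Proposition 4, with $t_0=m$ and $Z_0=f$, now gives a solution of (1.2) of class $C^{1,1/(q-1)}$. ∎

*Remarks.* We verify the assertions made about (1.4). For a feasible arc, put $s=y_1(\pi/2)$. Coercivity and Poincaré's inequality give

$$J(y)\ge c\Big(\|y_1-s\sin t\|^2+\|y_2\|^2+\int_0^\pi\omega^2y_1^4\,dt\Big).$$

So $0$ is the unique minimum and (G$_4$) holds. The point $\pi$ is a simple conjugate point, and hence $\alpha(x)=1/3$. The second Euler equation is $\ddot y_2=y_2-\omega y_1^2$. Inserting $y_1=\lambda\sin t+O(\lambda^3)$ gives

$$\nu=\frac4{\sinh\pi}\int_0^\pi\omega(t)\sinh(\pi-t)\sin^2t\,dt\ \int_0^\pi\omega(t)\sinh t\,\sin^2t\,dt .$$

For $\omega=1$ this is positive. For $\omega=\cos t$ the two integrals are opposite, and the second equals $-\frac13\int_0^\pi\cosh t\,\sin^3t\,dt\ne0$, so $\nu<0$.

Section 2 uses only that $L$, $L_y$ and $L_v$ are $C^1$ after normalization. Proposition 3 therefore holds for the $C^2$ Lagrangians of [**6**]. The gaps in Theorem 1 need more smoothness: for each real $q>2$, the $C^2$ Lagrangian $\frac12(v^2-y^2)+|y|^q$ on $[0,\pi]$ has $\alpha(0)=1/(q-1)$. The first gap is already present for $C^4$ Lagrangians, since minimality then forces $J(\lambda h)=O(\lambda^4)$ for $h\in N$.

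Theorem 2 does not decide whether a field exists when the conjugate point is multiple, when $\nu=0$ and $n\ge2$, or when $\nu\le0$ and $\alpha(x)=0$.
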